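# The price of one-sided filters in general spatio-temporal factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barigozzi, La Vecchia and Liu conjecture that the one-sided estimators of dynamic factor analysis extend to random fields on a planar lattice. We find an obstruction that has no generic counterpart in time series, and we compute its cost. We consider Gaussian models with $q$ pervasive shocks, $r$ static factors and white idiosyncratic noise of variance $\sigma^2$. For $r=q+1$, a generic finite-range model is fundamental. Yet on an open set of parameters the factors have no square-summable autoregressive representation, and for independent Gaussian coefficients the probability of this set tends to one with the spatial range. On this set, the best forecast from $n$ series observed on a convex window of size $S$ has excess mean squared error asymptotic to $A/S^2+B\sigma^2(\log n)/n$, even with known parameters and an infinite past. Both constants are explicit, and $A$ depends on the window through conformal radii. For almost every such model, with known orders and $T/\log S\to\infty$, a feasible forecast based on $T$ periods attains the bound. For $r\ge q+2$ the obstruction is generically absent.

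*Keywords:* factor models, random fields, forecasting, fundamentalness, Bergman kernel.

## 1. Introduction

### 1.1. Forecasting large panels of random fields

The general spatio-temporal factor model (GSTFM) of Barigozzi, La Vecchia and Liu (2023), henceforth BLL, splits $n$ random fields on $\mathbb Z^2\times\mathbb Z$ into a common part, driven by $q$ shocks, and an idiosyncratic part. Their estimator uses future observations, so it cannot forecast. In their Section 9 they conjecture that estimators one-sided in time can be built by following Forni et al. (2005, 2017).

The second of these constructions rests on a theorem of Anderson and Deistler (2008): a rational transfer function with more rows than columns generically has full rank everywhere. Blocks of $q+1$ common components then follow finite autoregressions, which recover the shocks from the past. BLL appeal to this theory in their Remark 6.2.

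A dimension count suggests that a lattice is different. A $(q+1)\times q$ complex matrix loses rank under four real conditions. For a time series the argument ranges over the unit disc, which has dimension two. Two spatial frequencies raise the dimension to exactly four.

### 1.2. Contributions

We work with Gaussian models that have $r$ static factors and white idiosyncratic noise (Assumption 3.1).

(i) For finite-range models with $r=q+1$, isolated zeros occur on an open set of parameters. With independent Gaussian coefficients, their probability tends to one as the spatial range grows (Theorem 3.1). The shocks remain fundamental, but no square-summable autoregression exists (Corollary 4.2).

(ii) For such models we find the exact asymptotic risk of the best one-sided procedure on a convex window (Theorem 4.1). In particular, one-sided estimators of the common component cannot in general match the rate in Theorem 6.2(ii) of BLL (Corollary 4.3).

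(iii) For any $r$, every fundamental finite-range model has risk $O(S^{-1}+n^{-\gamma})$ for some $\gamma>0$. The power of $S$ is sharp, and $\gamma$ may have to be arbitrarily small (Theorem 4.4).

(iv) For almost every model with zeros as in (i), we construct a forecast that attains the exact bound with unknown parameters. It requires known orders and $T/\log S\to\infty$ (Theorem 5.1).

In these models, then, consistent one-sided estimation is possible, as conjectured. The blockwise autoregressions and the time-series rate do not carry over.

### 1.3. Related work

One-sided representations of time series are studied by Forni et al. (2015, 2017) and surveyed by Lippi, Deistler and Anderson (2022). Gersing (2024a) obtains them without rationality, under a minimum-phase condition on blocks. Gersing (2024b) estimates the common component from lags of the static factors, again motivated by the generic absence of zeros.

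The closest multidimensional result is due to Law, Fossum and Do (2009). They show that a generic $r\times q$ polynomial matrix in $d$ variables has a polynomial left inverse exactly when $r-q\ge d$. That result does not address infinite one-sided filters, noise or finite windows. Frequency-by-frequency analysis of spatially invariant systems is standard in control theory (Bamieh, Paganini and Dahleh, 2002).

Several tools are borrowed. Discrete exponentials and lattice approximations of the Bergman kernel belong to discrete complex analysis (see Smirnov, 2010). Our example uses the triangle equation of Dynnikov and Novikov (2003). The local reduction in Lemma B.5 is a Grushin problem (Sjöstrand and Zworski, 2007), and the averaging in Theorem 4.4(iii) is a Følner argument in the style of Elek (2003).

### 1.4. Outline

Section 2 gives an example, and Section 3 introduces the model and its zeros. Sections 4 and 5 contain the population and estimation results. Section 6 concludes. All proofs are in Appendices A–D.

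### 1.5. Notation

Let $\Theta=(\mathbb R/2\pi\mathbb Z)^2$, and let $\bar{\mathbb D}$ be the closed unit disc. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\dagger$ for the conjugate transpose. The pairing $\langle\cdot,\cdot\rangle$ on $\mathbb C^2$ is bilinear. A *filter* is always one-sided in time:
$$a(L)x_{s,t}=\sum_{k\in\mathbb Z^2}\sum_{m\ge0}a_{k,m}x_{s+k,t-m},\qquad a(\theta,z)=\sum_{k,m}a_{k,m}e^{i\langle k,\theta\rangle}z^m .$$
It has *finite range* if it has finitely many nonzero coefficients. It is *geometric* if $|a_{k,m}|\le C\rho^{|k|+m}$ for some $\rho<1$.

Let $\|\cdot\|_2$ be the norm of the Hardy space $H^2$ of the disc. Then
$$\|a\|^2:=\sum_{k,m}|a_{k,m}|^2=\frac1{4\pi^2}\int_\Theta\|a(\theta,\cdot)\|_2^2\,d\theta,\qquad (1-|z|^2)|f(z)|^2\le\|f\|_2^2 .\tag{1}$$
Constants $c,C>0$ may depend on the model, the target and the shape of the window, but not on $n,S,T$.

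## 2. Motivating example

Let $v$ be scalar Gaussian white noise of unit variance, and put
$$F_{1,s,t}=v_{s,t-1},\qquad F_{2,s,t}=v_{s,t}+v_{s+(1,0),t}+v_{s+(0,1),t}.$$
Odd-numbered series measure $\sqrt2F_1$ and even-numbered series measure $\sqrt2F_2$, with independent $N(0,\sigma^2)$ errors. The transfer function is $(z,\Delta(\theta))^\top$, where $\Delta=1+e^{i\theta_1}+e^{i\theta_2}$. Its norm is at least one when $|z|=1$. A two-sided filter therefore recovers $v$ with mean squared error $O(1/n)$, apart from exponentially small edge effects.

To forecast the odd series at time $T$ we need $v_{0,T}$, and only the even series have responded to it. But $\Delta$ vanishes at $\pm(2\pi/3,-2\pi/3)$, so waves of these frequencies are invisible at time $T$. The same is true, approximately, of these waves multiplied by a slowly varying function that is holomorphic in a suitable coordinate.

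On the window $s_1^2+s_1s_2+s_2^2<S^2$, Theorem 4.1 gives the least possible mean squared error for $v_{0,T}$ as
$$(1+o(1))\left(\frac{\sqrt3}{\pi S^2}+\frac{\sigma^2\log n}{\sqrt3\,\pi n}\right).$$
Both terms persist under every sufficiently small change of the coefficients.

## 3. The model and its zeros

**Assumption 3.1.** For $\ell\in\mathbb N$, $s\in\mathbb Z^2$ and $t\in\mathbb Z$,
$$x_{\ell,s,t}=\chi_{\ell,s,t}+\xi_{\ell,s,t},\qquad \chi_{\ell,s,t}=\lambda_\ell F_{s,t},\qquad F_{s,t}=b(L)v_{s,t},$$
where:

(i) the $v_{s,t}\sim N(0,I_q)$ and $\xi_{\ell,s,t}\sim N(0,\sigma^2)$ are all independent, and $\sigma>0$;

(ii) $b$ is a real geometric $r\times q$ filter, of rank $q$ whenever $\theta\in\Theta$ and $|z|=1$;

(iii) the real rows $\lambda_\ell$ are bounded, and the matrix $\Lambda_n$ of the first $n$ rows satisfies $\Lambda_n^\top\Lambda_n/n\to I_r$.

This is a GSTFM with one-sided geometric loadings and $q$ linearly diverging eigenvalues, as in Section 6.2 of BLL. We do not require the eigenvalues to be distinct. The shocks are *fundamental* if each $v_{s,t}$ lies in the closed span of $\{F_{s',t'}:s'\in\mathbb Z^2,\ t'\le t\}$.

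**Definition 3.1.** A *zero* of $b$ is a point of $\Theta\times\bar{\mathbb D}$ at which $b$ has rank less than $q$. For $r=q+1$, a zero is *simple* if the kernel of $b$ there is spanned by one unit vector $w$ and the real-linear map
$$\mathbb R^2\times\mathbb C\ni(\delta,\eta)\mapsto(\delta_1\partial_{\theta_1}b+\delta_2\partial_{\theta_2}b+\eta\,\partial_zb)\,w\in\mathbb C^r/\operatorname{range}(b)\tag{2}$$
is bijective. The filter is *regular* if all its zeros are simple, have $|z|<1$, and have distinct spatial frequencies.

Simple zeros are isolated, so a regular filter has finitely many zeros. For $p,p_0\ge1$, let $\mathcal P$ be the space of real $r\times q$ filters supported on $|k|_\infty\le p$, $m\le p_0$.

**Theorem 3.1.** *(i) If $r\ge q+2$, almost every $b\in\mathcal P$ has no zero.*

*(ii) If $r=q+1$, almost every $b\in\mathcal P$ is regular. The regular filters with at least one zero form a nonempty open set $\mathcal Z\subset\mathcal P$.*

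*(iii) If $r=q+1$ and the coefficients of $b$ are independent $N(0,1)$ variables, then $\mathrm P(b\in\mathcal Z)\to1$ as $p\to\infty$, with $q$ and $p_0$ fixed.*

## 4. One-sided recovery: population results

### 4.1. The exact risk

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, with $0\in\Omega$. The observation window is $W_S=S\Omega\cap\mathbb Z^2$. For a real geometric filter $h$ with $q$ columns, define
$$R_{n,S}(h)=\operatorname{tr}\operatorname{Var}\big(h(L)v_{0,T}\ \big|\ x_{\ell,s,t}:\ \ell\le n,\ s\in W_S,\ t\le T\big).$$
This is the least mean squared error for $h(L)v_{0,T}$ among all one-sided estimators, even those that know the parameters and the infinite past. It does not depend on $T$.

For forecasting, the relevant filter is
$$h^+(\theta,z)=\{b(\theta,z)-b(\theta,0)\}/z.$$
Indeed, $F_{0,T+1}$ equals $h^+(L)v_{0,T}$ plus a term independent of everything up to time $T$. The least error in forecasting $\chi_{\ell,0,T+1}$, averaged over $\ell\le n$, thus exceeds the variance due to new shocks by $(1+o(1))R_{n,S}(h^+)$.

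Let $b$ be regular, with zeros $(\theta_j,z_j)$ and unit null vectors $w_j$. By Lemma B.1 there is a row $\nu_j(z)$, holomorphic and nonzero on a neighbourhood of $\bar{\mathbb D}$, such that $\nu_j(z)b(\theta_j,z)=0$ and $|\nu_j|=1$ on the unit circle. Put
$$\alpha_{jl}=\nu_j(z_j)\,\partial_{\theta_l}b(\theta_j,z_j)\,w_j,\qquad J_j=|\operatorname{Im}(\bar\alpha_{j1}\alpha_{j2})|,\qquad \zeta_j(y)=\alpha_{j2}y_1-\alpha_{j1}y_2 .$$
The map $\zeta_j:\mathbb R^2\to\mathbb C$ has absolute Jacobian $J_j>0$. Let $\varrho_j$ be the conformal radius of $\zeta_j(\Omega)$ at the origin. That is, $\varrho_j=|f'(0)|$ for a conformal map $f$ of the unit disc onto $\zeta_j(\Omega)$ with $f(0)=0$. Finally, set
$$\beta_j=(1-|z_j|^2)\,|h(\theta_j,z_j)w_j|^2,\qquad A=\sum_j\frac{\beta_jJ_j}{\pi\varrho_j^2},\qquad B=\sum_j\frac{\beta_j}{4\pi J_j}.$$

**Theorem 4.1.** *Let Assumption 3.1 hold, with $r=q+1$ and $b$ regular. Let $n,S\to\infty$, and suppose that $b$ has finite range or that $\log n=o(S)$. Then*
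$$R_{n,S}(h)=\frac A{S^2}+B\sigma^2\frac{\log n}n+o\Big(\frac1{S^2}+\frac{\log n}n\Big).$$
*If $b$ has a zero and $h=h^+$, then $A>0$ and $B>0$.*

**Remark 4.1.** The first term cannot be reduced by adding series or periods. Since $\pi\varrho_j^2\le J_j\operatorname{area}(\Omega)$, it is asymptotically at least $\sum_j\beta_j$ divided by the number of sites. In Section 2 there are two zeros, each with $\beta_j=1$, $J_j=\sqrt3/2$ and $\varrho_j=1$.

### 4.2. Consequences for the conjecture

**Corollary 4.2.** *Let Assumption 3.1 hold, with $r=q+1$ and $b$ regular. Then the shocks are fundamental. A representation*
$$F_{s,t}=\Pi(L)F_{s,t-1}+\varepsilon_{s,t},\qquad\|\Pi\|<\infty,$$
*with $\varepsilon_{s,t}$ orthogonal to all $F_{s',t'}$, $t'<t$, exists if and only if $b$ has no zero.*

**Remark 4.2.** The corollary also concerns panels with many static factors, because $F$ may be a block of $q+1$ common components. Suppose all loading filters have independent standard Gaussian coefficients and a large spatial range. By Theorem 3.1(iii), most blocks then lack the autoregression that the method of Forni et al. (2017) would estimate, even if infinite order is allowed. Blocks of size $q+2$ almost surely have a geometric autoregression, by Theorem 3.1(i) and Lemma C.1.

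**Corollary 4.3.** *Under the conditions of Theorem 4.1, let $h$ be a row with $A>0$. Add one series with common component $\chi_0=h(L)v$ and independent $N(0,\sigma^2)$ noise. For large $n$ and $S$, every estimator $\hat\chi$ based on the enlarged panel on $W_S$ up to time $T$ satisfies*
$$\mathrm P\Big\{|\hat\chi-\chi_{0,0,T}|\ge c\Big(\frac1S+\sqrt{\frac{\log n}n}\Big)\Big\}\ge\frac12 .$$

**Remark 4.3.** Take the example of Section 2, with $h=1$, a square window, $T=S$ and $n=S^3$. The enlarged panel meets the model assumptions of BLL. For their Assumption 6.6, note that by symmetry $\int\bar\Delta/(1+|\Delta|^2)=\frac13\int|\Delta|^2/(1+|\Delta|^2)>0$.

With a flat-top kernel, and bandwidths and truncation lags equal to small powers of $S$, their Theorem 6.2(ii) gives an error of order $S^{-3/2+\epsilon}$ at interior points. No one-sided estimator has an error of smaller order than $S^{-1}$.

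### 4.3. Arbitrary finite-range models

**Theorem 4.4.** *Let Assumption 3.1 hold, with any $r\ge q$ and with $b$ of finite range. The following hold for large $n$ and $S$.*

*(i) If $b$ has no zero, then $R_{n,S}(h)\le C(n^{-1}+e^{-cS})$.*

*(ii) If $bw=0$ and $hw\ne0$ for some vector $w$ at some point of $\Theta\times\bar{\mathbb D}$, then $R_{n,S}(h)\ge c(S^{-2}+n^{-1}\log n)$.*

*(iii) If the shocks are fundamental, then $R_{n,S}(h)\le C(S^{-1}+n^{-\gamma})$ for some $\gamma>0$.*

*(iv) For $b=(z,\cos^p\theta_1)^\top$ the shocks are fundamental, and $R_{n,S}(1)\ge c(S^{-1}+n^{-1/(2p)})$.*

For recovery of the shocks themselves, where $h=I_q$, either (i) or (ii) always applies. The rate in Theorem 4.1 is thus the smallest that any finite-range model with a zero can have.

## 5. One-sided recovery: estimation

### 5.1. The forecast

We observe $x_{s,t}=(x_{1,s,t},\dots,x_{n,s,t})^\top$ for $s\in W_S$ and $1\le t\le T$. The integers $q,p,p_0$ are known, and $r=q+1$.

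1. Form the sample second-moment matrix of $x_{s,t}$ over $t\le T/5$. Let $\hat U$ hold its $r$ leading orthonormal eigenvectors, and let $\hat\sigma^2$ be the mean of the remaining eigenvalues. Put $\hat F_{s,t}=n^{-1/2}\hat U^\top x_{s,t}$.
2. Over $2T/5\le t\le3T/5$, compute the autocovariances of $\hat F$ at lags $|k|_\infty\le2p$, $|m|\le p_0$, averaging over the available pairs. Choose $\hat b\in\mathcal P$ whose autocovariances fit these best in least squares. Let $\hat h$ be its forecasting filter $h^+$.
3. Put $\hat\tau=\hat\sigma^2/n+S^{-2}(T\log S)^{-1/2}$. Among $r\times r$ filters supported on $k\in W_S$, $m<T/5$, let $\hat a$ minimise $\|\hat h-a\hat b\|^2+\hat\tau\|a\|^2$.
4. Forecast the common components at site $0$ and time $T+1$ by $\hat\chi=\sqrt n\,\hat U\hat a(L)\hat F_{0,T}$.

### 5.2. Asymptotic efficiency

**Theorem 5.1.** *For almost every $b\in\mathcal Z$ the following holds. Let Assumption 3.1 hold, and let $n,S\to\infty$ with $T/\log S\to\infty$. If $\mathcal T$ denotes the data used in steps 1 and 2, then*
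$$\frac1n\,\mathrm E\big[\,|\hat\chi-\Lambda_nh^+(L)v_{0,T}|^2\ \big|\ \mathcal T\,\big]=(1+o_{\mathrm P}(1))\Big(\frac A{S^2}+B\sigma^2\frac{\log n}n\Big),$$
*where $A$ and $B$ are the constants of Theorem 4.1 for $h^+$.*

No relation between $n$ and $(S,T)$ is needed.

## 6. Conclusions and further developments

With one more static factor than shocks, generic fundamentalness survives on a planar lattice, but generic stable invertibility does not. In the Gaussian models studied here, the resulting loss is of order $S^{-2}+n^{-1}\log n$, and its constants are attainable.

The exact constants use white idiosyncratic noise and a finite-dimensional factor space. We have not determined them without these restrictions, and we have not treated the selection of $p$ and $p_0$.

## Appendix A. Proof of Theorem 3.1

The complex $r\times q$ matrices with kernel of dimension $d\ge1$ form a manifold of real codimension $2d(r-q+d)$. For real matrices the codimension is $d(r-q+d)$.

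Call $\theta$ *special* if $\theta\in\{0,\pi\}^2$. The evaluation $b\mapsto b(\theta,z)$ maps $\mathcal P$ onto the real matrices if $\theta$ is special and $z$ is real. In all other cases it maps onto the complex matrices. If $\theta$ is not special and $z\ne z'$, joint evaluation at $(\theta,z)$ and $(\theta,z')$ is also onto.

By the parametric transversality theorem, for almost every $b$ each of these families of values is transverse to the corresponding manifolds. For $r>q$, comparing dimensions excludes:

- zeros with special $\theta$, since $1<2$ for real $z$ and $2<4$ otherwise;
- zeros with $|z|=1$, since $3<4$;
- two zeros with the same $\theta$, since $6<8$;
- zeros with $d\ge2$, and all zeros if $r\ge q+2$, since $4<6$.

For $r=q+1$ and $d=1$, the tangent space at a matrix $X$ with null vector $w$ is $\{\dot X:\dot Xw\in\operatorname{range}X\}$. Transversality is therefore bijectivity of (2). This proves (i) and the first claim of (ii).

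By the implicit function theorem, a simple zero persists and remains locally unique under small perturbations. Compactness prevents other zeros from appearing, so $\mathcal Z$ is open. It contains the block-diagonal filter with blocks $I_{q-1}$ and $(z,\Delta)^\top$.

For (iii), fix distinct $\theta^{(1)},\dots,\theta^{(N)}\in(0,\pi)^2$ and consider the entire functions
$$X^{(l)}_p(u,z)=(2p+1)^{-1}b(\theta^{(l)}+u/p,z).$$
Their variances are locally bounded, so their laws are tight for locally uniform convergence. Their covariances are Riemann sums. All pseudo-covariances, and all covariances between different $l$, contain an oscillating factor and tend to zero.

The $X_p^{(l)}$ therefore converge jointly to independent copies of a Gaussian function $X$. Each entry of each coefficient of $z^m$ in $X$, $m\le p_0$, is an independent copy of $\frac12\int_{[-1,1]^2}e^{i\langle y,u\rangle}dZ(y)$, with $Z$ complex white noise.

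The support of this scalar law contains all polynomials in $u$, as one sees by approximating derivatives of a point mass at $y=0$. Hence the support of $X$ contains the block-diagonal function with blocks $I_{q-1}$ and $(z,u_1+iu_2)^\top$, which has a simple zero at the origin.

The event of a simple zero with $u$ real and $|z|<1$ is open. It thus has probability $\pi_0>0$ under $X$. The portmanteau theorem and (ii) give $\liminf_p\mathrm P(b\in\mathcal Z)\ge1-(1-\pi_0)^N$. Let $N\to\infty$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1. Reduction to an approximation problem

The risk and the constants are additive over the rows of $h$, so we take $h$ to be a row.

The field $Y=(\Lambda_n^\top\Lambda_n)^{-1}\Lambda_n^\top x$ equals $F$ plus white noise of covariance $\sigma^2(\Lambda_n^\top\Lambda_n)^{-1}$. The residual $x-\Lambda_nY$ is independent of $(v,Y)$. The optimal estimator is therefore a linear filter of $Y$. It is square-summable, because the spectral density of $Y$ is bounded below. With $\tau=\sigma^2/n$, we obtain
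$$R_{n,S}(h)=(1+o(1))\inf_a\big\{\|h-ab\|^2+\tau\|a\|^2\big\},\tag{3}$$
where $a$ ranges over square-summable filters supported on $k\in W_S$. This holds for every $r$. Complex coefficients may be allowed, since taking their real parts does not increase either term. We write $e=h-ab$.

### B.2. The structure of a simple zero

Let $b_j(z)=b(\theta_j,z)$ and $g_j(\delta)=\alpha_{j1}\delta_1+\alpha_{j2}\delta_2$. Let $\mathcal B$ be the Banach algebra of bounded holomorphic functions on a disc of radius slightly larger than one.

**Lemma B.1.** *The row $\nu_j$ exists, and the $H^2$ solutions of $ab_j=0$ are the multiples $\varphi\nu_j$ with $\varphi\in H^2$. On rows $f$ with $f(z_j)w_j=0$ there is a linear map $\mathsf P_j$ with $(\mathsf P_jf)b_j=f$, bounded in both $H^2$ and $\mathcal B$. The map $g_j:\mathbb R^2\to\mathbb C$ is bijective.*

*Proof.* The functions holomorphic near $\bar{\mathbb D}$ form a principal ideal domain. The only zero of $b_j$ is $z_j$, where the rank drops by one. The Smith form is therefore
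$$b_j=U\binom D0V,\qquad D=\operatorname{diag}\big(1,\dots,1,(z-z_j)^d\big),$$
with $U$ and $V$ invertible over this ring. The last column $w(z)$ of $V^{-1}$ is proportional to $w_j$ at $z_j$. If $d\ge2$, differentiating $b_j(z)w(z)$ at $z_j$ gives $b_j'(z_j)w_j\in\operatorname{range}b_j(z_j)$, contradicting (2). So $d=1$, and we may take $\mathsf P_jf=(fV^{-1}D^{-1},0)U^{-1}$.

The left kernel is generated by the last row of $U^{-1}$. On the circle, the norm of this row is positive and real analytic, so it equals the modulus of a unit of the ring. Dividing by that unit gives $\nu_j$, which is unique up to a constant of modulus one.

The nonzero functional $\nu_j(z_j)$ annihilates the range of $b_j(z_j)$. Differentiating $\nu_jb_jw_j=0$ shows that it also annihilates $b_j'(z_j)w_j$. Its composition with (2) is therefore $g_j(\delta)$, which must be onto. ∎

### B.3. The two lower bounds

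**Lemma B.2.** *For small $\tau>0$ and every square-summable filter $a$,*
$$\|e\|^2+\tau\|a\|^2\ge B\tau\log(1/\tau)-C\tau .$$

*Proof.* Fix $\theta=\theta_j+\delta$ near $\theta_j$, and regard $a$ and $e$ as functions of $z$. Put $a'=\mathsf P_j(ab_j)$. Since $ab_j=h-e-a\{b(\theta,\cdot)-b_j\}$,
$$\|a'\|_2\le C(1+\|e\|_2+|\delta|\,\|a\|_2).$$
Moreover $a=a'+\varphi\nu_j$, with $\|\varphi\|_2\le\|a\|_2+\|a'\|_2$.

Evaluate $h=e+ab$ at $z_j$ and multiply by $w_j$. We have
$$b(\theta,z_j)w_j=O(|\delta|),\qquad\nu_j(z_j)b(\theta,z_j)w_j=g_j(\delta)+O(|\delta|^2).$$
Using (1) and $|g_j(\delta)|\asymp|\delta|$, we get
$$\sqrt{\beta_j}-C|\delta|\le(1+C|\delta|)\big(\|e\|_2+|g_j(\delta)|\,\|a\|_2\big).$$
The Cauchy–Schwarz inequality then gives
$$\|e\|_2^2+\tau\|a\|_2^2\ge(\beta_j-C|\delta|)\,\frac{\tau}{\tau+|g_j(\delta)|^2}.$$
Integrate against $d\theta/4\pi^2$ over small, fixed, disjoint neighbourhoods of the $\theta_j$. Since $g_j$ has absolute Jacobian $J_j$, the $j$th integral is $\beta_j\tau\log(1/\tau)/(4\pi J_j)+O(\tau)$. ∎

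We use two classical facts about the Bergman space of square-integrable holomorphic functions on a bounded convex domain (see Duren and Schuster, 2004). First, polynomials are dense in it, and hence so are finite sums of exponentials. Second, evaluation at a point has squared norm $1/(\pi\varrho^2)$, where $\varrho$ is the conformal radius at that point. Thus
$$\sup_\phi\frac{|\phi(0)|^2}{\int_\Omega|\phi(\zeta_j(y))|^2dy}=\frac{J_j}{\pi\varrho_j^2}.\tag{4}$$

**Lemma B.3.** *Let $a=a_S$ be square-summable and supported on $k\in W_S$. If $b$ has finite range, or if $\|a\|\le e^{o(S)}$, then $\liminf_SS^2\|e\|^2\ge A$.*

*Proof.* Consider the equation $b(\theta,z)w=0$ for complex $\theta$ and $z$, with $w\in w_j+w_j^\perp$. These are $q+1$ equations in $q+2$ unknowns. By (2), the differential at $(\theta_j,z_j,w_j)$ is onto. The nearby solutions therefore form a holomorphic curve $(\theta_j(u),z_j(u),w_j(u))$, passing through this point at $u=0$.

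Differentiating and applying $\nu_j(z_j)$ gives $g_j(\theta_j'(0))=0$. By (2), $\theta_j'(0)\ne0$. We may thus normalise $\theta_j'(0)=(\alpha_{j2},-\alpha_{j1})$, so that $\langle\theta_j'(0),y\rangle=\zeta_j(y)$.

Fix finite sums $\phi_j(\zeta)=\sum_l\gamma_{jl}e^{i\mu_{jl}\zeta}$, and define
$$E_{k,m}=\sum_{j,l}\gamma_{jl}\,e^{i\langle k,\theta_j(\mu_{jl}/S)\rangle}\,z_j(\mu_{jl}/S)^m\,w_j(\mu_{jl}/S).$$
Along the curves, $ew=hw$. Writing $c_j=h(\theta_j,z_j)w_j$, we conclude that
$$\sum_{k,m}e_{k,m}E_{k,m}\longrightarrow\sum_jc_j\phi_j(0).\tag{5}$$

Fix $\epsilon>0$. For $k\notin(1+\epsilon)S\Omega$, the $\ell^2$ norms in $m$ of $e_{k,m}$ and $E_{k,m}$ are at most $C(1+\|a\|)e^{-c|k|}$ and $Ce^{C|k|/S}$, respectively. If $b$ has finite range, the term $\|a\|$ can be omitted for large $S$. In either case these sites contribute $o(1)$ to (5).

At the remaining sites,
$$E_{k,m}=\sum_je^{i\langle k,\theta_j\rangle}\phi_j(\zeta_j(k/S))\,z_j^mw_j+O(1/S),$$
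where the error is measured in $\ell^2$ over $m$, uniformly in $k$. Since the $\theta_j$ are distinct, summation by parts shows that the cross terms in $\sum|E_{k,m}|^2$ are $o(S^2)$. The other terms are Riemann sums. Applying Cauchy–Schwarz to (5) and then letting $\epsilon\to0$ gives
$$\liminf_SS^2\|e\|^2\ge\frac{|\sum_jc_j\phi_j(0)|^2}{\sum_j(1-|z_j|^2)^{-1}\int_\Omega|\phi_j\circ\zeta_j|^2}.$$
By density and (4), the supremum of the right side over the $\phi_j$ is $A$. ∎

### B.4. A filter that attains both bounds

In this subsection, $\hat f(u)=\int_{\mathbb R^2}f(y)e^{i\langle u,y\rangle}dy$.

**Lemma B.4.** *For each $j$ and $\epsilon>0$ there are $K\in C_c^\infty(\Omega)$ and $\psi\in L^1$, compactly supported in $\Omega$, such that*
$$\int|K|^2\le\frac{J_j}{\pi\varrho_j^2}+\epsilon,\qquad 1-\hat K(u)=g_j(u)\hat\psi(u).$$

*Proof.* By (4), some $K_0\in L^2(\Omega)$ of squared norm $J_j/(\pi\varrho_j^2)$ satisfies $\int K_0\,(\phi\circ\zeta_j)=\phi(0)$ for every entire $\phi$. Replace $K_0$ by $\lambda^{-2}K_0(y/\lambda)$, with $\lambda<1$ close to one. Then convolve with a narrow smooth probability density that depends only on $|\zeta_j|$.

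Both operations preserve the reproducing identity, the second by the mean value property. The result $K$ has the required norm. It is supported in a compact convex set $Q$ with $0\in Q\subset\Omega$.

Put
$$\psi_0(y)=\frac1{\zeta_j(y)}-\int\frac{K(y')\,dy'}{\zeta_j(y)-\zeta_j(y')}.$$
This function is locally integrable, and holomorphic in $\zeta_j(y)$ outside $Q$. Expanding the integrand and using the reproducing identity shows that it vanishes for large $|y|$. It therefore vanishes everywhere outside $Q$.

The operator $\alpha_{j1}\partial_1+\alpha_{j2}\partial_2$ annihilates $\zeta_j$, so it is a nonzero multiple of $\partial/\partial\bar\zeta_j$. It thus maps $\psi_0$ to a nonzero multiple of $\delta_0-K$, where $\delta_0$ is the point mass at zero. Taking Fourier transforms and rescaling $\psi_0$ gives $\psi$. ∎

**Lemma B.5.** *For each $\epsilon>0$ and all large $M$, there is a filter $a$, supported on $k\in M\Omega$ and $m\le C_\epsilon\log M$, such that*
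$$\|h-ab\|^2\le(A+\epsilon)M^{-2},\qquad\|a\|^2\le(B+\epsilon)\log M^2 .$$

*Proof. Step 1: local division.* Fix $j$, and put $\kappa(z)=(1-|z_j|^2)/(1-\bar z_jz)$. Then $\kappa(z_j)=1$ and $\|\kappa\|_2^2=1-|z_j|^2$. Consider
$$\mathsf T_\theta:\mathcal B^r\times\mathbb C\to\mathcal B^q,\qquad(a,\mu)\mapsto a\,b(\theta,\cdot)+\mu\kappa w_j^\dagger .$$
At $\theta_j$ it has the bounded right inverse $\mathsf Qf=(\mathsf P_j(f-\mu\kappa w_j^\dagger),\mu)$, where $\mu=f(z_j)w_j$. For nearby $\theta$, the map $\mathsf Q(\mathsf T_\theta\mathsf Q)^{-1}$ is a right inverse that depends smoothly on $\theta$.

Apply it to $h(\theta,\cdot)$, and to $\kappa\nu_jb(\theta,\cdot)$, which vanishes at $\theta_j$. We obtain smooth families with
$$h=a^0b+\mu(\theta)\kappa w_j^\dagger,\qquad\kappa\nu_jb=a^1b+G(\theta)\kappa w_j^\dagger,$$
where $\mu(\theta_j)=h(\theta_j,z_j)w_j$ and $a^1(\theta_j,\cdot)=0$.

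Evaluating the second identity at $z_j$ and multiplying by $w_j$ gives $G(\theta_j+\delta)=g_j(\delta)+O(|\delta|^2)$. Hence $\Phi=g_j^{-1}\circ G$ is a local diffeomorphism, with $\Phi(\theta_j)=0$ and $D\Phi(\theta_j)=I$. The row $\tilde a=\kappa\nu_j-a^1$ satisfies
$$\tilde ab=G\kappa w_j^\dagger,\qquad\|\tilde a(\theta_j,\cdot)\|_2^2=1-|z_j|^2 .$$

*Step 2: the filter.* Take $K$ and $\psi$ from Lemma B.4, with a sufficiently small tolerance. Near $\theta_j$, define
$$a_j=a^0+\mu\,M\hat\psi(M\Phi)\,\tilde a .$$
Since $MG=g_j(M\Phi)$,
$$h-a_jb=\mu\,\hat K(M\Phi)\,\kappa w_j^\dagger .\tag{6}$$

At any frequency other than the $\theta_j$, the Smith form gives a left inverse of $b$. The same perturbation argument then yields a smooth local solution of $ab=h$, independent of $M$.

Patch all the local solutions with a finite smooth partition of unity, and call the result $a$. We choose the weights $\omega_j$ of the $a_j$ with small disjoint supports, and with $\omega_j=1$ near $\theta_j$.

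*Step 3: norms.* Substitute $u=M\Phi(\theta)$. By (6), dominated convergence and Plancherel's identity, the $j$th patch contributes $M^{-2}(\beta_j\int|K|^2+o(1))$ to $\|h-ab\|^2$.

The function $\hat\psi$ is bounded, and $\hat\psi-1/g_j$ decays rapidly at infinity. The squared norm of $\omega_j\mu M\hat\psi(M\Phi)\tilde a$ is therefore
$$\frac1{4\pi^2}\int_{|u|\le CM}\big(\beta_j+O(|u|/M)\big)|\hat\psi(u)|^2du=\frac{\beta_j}{4\pi J_j}\log M^2+O(1).$$
The rest of $a$ has bounded norm. Hence $\|a\|^2=(B+o(1))\log M^2$.

*Step 4: support.* The $k$th spatial Fourier coefficient of the term just considered is
$$\frac M{4\pi^2}\int\psi(y)\int e^{i(M\langle\Phi(\theta),y\rangle-\langle k,\theta\rangle)}\,\omega_j\mu\tilde a\;d\theta\,dy .$$
If the support of $\omega_j$ is small enough, $D\Phi(\theta)^\top y$ stays in a compact subset of $\Omega$. For $k\notin M\Omega$, the gradient of the phase then has length at least $c\max(|k|,M)$. Its higher derivatives are $O(M)$.

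Repeated integration by parts bounds the coefficient in $\mathcal B^r$ by $C_N|k|^{-N}$, for every $N$. The same bound holds for the rest of $a$, which is smooth and independent of $M$.

Finally, $\sup_\theta\|a(\theta,\cdot)\|_{\mathcal B}\le CM$, so the lags $m>m_0$ have total norm $O(M\rho^{m_0})$ for some $\rho<1$. Deleting all coefficients outside the stated support thus changes $a$ and $ab$ by $o(1/M)$ in norm. ∎

### B.5. Completion of the proof

For the upper bound, use Lemma B.5 with $M=\min(S,\tau^{-1/2})$. Then $M\Omega\subset S\Omega$, and the criterion in (3) is at most
$$(A+\epsilon)(S^{-2}+\tau)+(B+\epsilon)\tau\log(1/\tau).\tag{7}$$

For the lower bound, comparison with $a=0$ lets us assume $\tau\|a\|^2\le\|h\|^2$. Lemma B.3 then applies. For fixed $\eta\in(0,1)$, Lemmas B.2 and B.3 give
$$\begin{aligned}\|e\|^2+\tau\|a\|^2&=(1-\eta)\|e\|^2+\eta\big(\|e\|^2+(\tau/\eta)\|a\|^2\big)\\&\ge(1-\eta)(A-o(1))S^{-2}+B\tau\log(\eta/\tau)-C\tau .\end{aligned}$$
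Letting $\epsilon,\eta\to0$ proves the expansion.

It remains to check positivity for $h^+$. If $z_j\ne0$, then $h^+(\theta_j,z_j)w_j=-b(\theta_j,0)w_j/z_j$. This is nonzero because $(\theta_j,0)$ is not a zero. If $z_j=0$, the vector equals $\partial_zb(\theta_j,0)w_j$, which is nonzero by (2). ∎

## Appendix C. Proofs of the other results of Section 4

**Lemma C.1.** *A real geometric filter $b$ without zeros has a real geometric left inverse $b^-$.*

*Proof.* The patching in Step 2 of Lemma B.5 gives a left inverse with absolutely summable coefficients. Take real parts and truncate, to obtain a finite-range $a_0$ with $\sup|I-a_0b|<1$ on $\Theta\times\bar{\mathbb D}$. Then $b^-=(a_0b)^{-1}a_0$ is holomorphic near $\Theta\times\bar{\mathbb D}$, and hence geometric. ∎

**Proof of Corollary 4.2.** Lemma B.5, applied to the rows of $I_q$, shows that the shocks are fundamental. The projection of $F_{s,t}$ on the past is therefore $h^+(L)v_{s,t-1}$. So the representation holds exactly when $\Pi b=h^+$.

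If $b$ has no zero, take $\Pi=h^+b^-$. If $b$ has a zero and $\Pi$ exists, Lemma B.2 gives $\|\Pi\|^2\ge B\log(1/\tau)-C$ for all small $\tau$, with $B>0$. This is impossible. ∎

**Proof of Corollary 4.3.** Let $\mathsf C$ be the bounded operator that maps the shocks up to time $T$ to the observed common components of the original panel. The conditional covariance of the shocks is the inverse of $\mathsf H=I+\sigma^{-2}\mathsf C^\dagger\mathsf C$.

The new series adds to $\mathsf H$ a nonnegative operator of norm at most $C=\sigma^{-2}\sup|h|^2$. The sum is at most $(1+C)\mathsf H$. The conditional law of $\chi_{0,0,T}$ is thus Gaussian, with variance at least $R_{n,S}(h)/(1+C)$. An interval of fixed length has the largest Gaussian probability when it is centred at the mean, so Theorem 4.1 gives the claim. ∎

**Proof of Theorem 4.4.** We use (3) throughout, and again take $h$ to be a row.

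(i) Truncate $hb^-$ to $W_S$.

(ii) Let $(\theta_0,z_0)$ be the point in question, so that $|z_0|<1$. There, $ew=hw\ne0$. Outside a set of $O(S^2)$ sites, $e$ coincides with an exponentially small tail of $h$. Cauchy–Schwarz then gives $\|e\|\ge c/S$.

For $\theta$ near $\theta_0$, evaluating $h=e+ab$ at $z_0$ on $w$ gives $c\le\|e\|_2+|\theta-\theta_0|\,\|a\|_2$. Hence
$$\|e\|_2^2+\tau\|a\|_2^2\ge\frac{c\tau}{\tau+|\theta-\theta_0|^2}.$$
The integral of the right side is of order $\tau\log(1/\tau)$.

(iii) Fundamentalness gives filters $a_l$ with $\|I-a_lb\|\to0$. A subsequence converges in $H^2$ for almost every $\theta$. So there is a frequency $\theta^*$ at which $b$ has no zero. We use only this property.

Let $D_l$ be the $q\times q$ minors of $b$, and let $d$ be their greatest common divisor in $\mathbb C[e^{\pm i\theta_1},e^{\pm i\theta_2},z]$. Since $d\ne0$ on $|z|=1$, the number of zeros of $d(\theta,\cdot)$ in the disc does not depend on $\theta$. It is zero at $\theta^*$, so $1/d$ is geometric.

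By Gauss's lemma, the $D_l/d$ are coprime as polynomials in $z$ over the field of rational functions of $e^{i\theta_1},e^{i\theta_2}$. Clearing denominators in Bézout's identity gives $\sum u_lD_l=f(\theta)d$, with $u_l$ polynomial and $f$ a nonzero trigonometric polynomial. Combining the adjugates of the corresponding submatrices gives a geometric filter $b^\sharp$ with $b^\sharp b=fI_q$.

Small negative powers of a nonzero trigonometric polynomial are integrable. Hence, for some $\gamma\in(0,1]$,
$$I(\tau):=\frac1{4\pi^2}\int_\Theta\frac{\tau\,d\theta}{\tau+|f|^2}\le C\tau^\gamma .$$

Let $Q$ be an $M\times M$ box. Let $\mathsf G:\ell^2(Q)\to\ell^2(Q')$ be convolution by $f$, where $Q'\supset Q$ is enlarged by the range of $f$. For the unit vector $\mathbf 1_k$, the minimum over $\psi$ of $\|\mathbf 1_k-\mathsf G\psi\|^2+\tau\|\psi\|^2$ is the $k$th diagonal entry of $\tau(\tau+\mathsf G\mathsf G^\dagger)^{-1}$. The sum of these entries is
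$$\operatorname{tr}\tau(\tau+\mathsf G^\dagger\mathsf G)^{-1}+|Q'|-|Q|\le M^2I(\tau)+CM .$$
Here we used that $\mathsf G^\dagger\mathsf G$ is a compression of multiplication by $|f|^2$. For a positive definite operator, the inverse of a compression is at most the compression of the inverse.

Choose the best $k\in Q$ and translate it to the origin. This gives $\psi$, supported in $[-M,M]^2$, with
$$\|1-\psi f\|^2+\tau\|\psi\|^2\le I(\tau)+C/M .$$
Apply this with $M=\lfloor cS\rfloor$, for a small $c$, and with $\max(\tau,S^{-1/\gamma})$ in place of $\tau$. Then $\|\psi\|$ is at most a power of $S$. The filter $a=\psi hb^\sharp$ satisfies $h-ab=(1-\psi f)h$, and truncating it to $W_S$ has an exponentially small cost. This proves (iii).

(iv) There is no zero at $\theta=0$, so the construction in (iii) shows that the shocks are fundamental. For any admissible $a=(a_1,a_2)$,
$$e(\theta,0)=1-a_2(\theta,0)\cos^p\theta_1 .$$
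For every $\theta_2$, this has degree $O(S)$ in $\theta_1$ and equals one at $\theta_1=\pi/2$. Hence $\|e\|^2\ge c/S$. Pointwise minimisation also bounds the criterion below by the mean of $\tau/(\tau+\cos^{2p}\theta_1)$, which is at least $c\tau^{1/(2p)}$. ∎

## Appendix D. Proof of Theorem 5.1

Let $\Gamma(b)$ be the array of autocovariances of $b(L)v$. These are the Fourier coefficients of $bb^\dagger$ on $\Theta\times\{|z|=1\}$.

**Lemma D.1.** *Let $r=q+1$. For almost every $b\in\mathcal P$ there is a constant $C$ such that, for all $b'\in\mathcal P$,*
$$\min_{O^\top O=I_q}\|b'O-b\|\le C\,|\Gamma(b')-\Gamma(b)| .$$

*Proof.* Consider real columns $y$ with the same degree bounds as $\mathcal P$. We claim that, for almost every $b$, the kernel of $y\mapsto\det[b,y]$ consists of the constant combinations of the columns of $b$. Having a kernel of dimension larger than $q$ is an algebraic condition on $b$. It therefore suffices to find one $b$ for which the dimension is $q$.

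Let the $l$th column of $b$ have $f=z^{p_0}\cos(p\theta_1+p\theta_2)$ in position $l$, the entry $-1$ in position $l+1$, and zeros elsewhere. If $\det[b,y]=0$, then $y=bu$ with $u$ rational. The last $q$ rows of $b$ have determinant $\pm1$, so $u$ is polynomial. Now $y_1=fu_1$ and $y_l=fu_l-u_{l-1}$ for $2\le l\le q$. Since $f$ attains every degree bound, $u_1,\dots,u_q$ are constant in turn. This proves the claim.

Take a regular $b$ with this property. Then:

- if $b'b'^\dagger=bb^\dagger$, then $b'=bO$ with $O$ orthogonal;
- if $\dot b\in\mathcal P$ and $\dot bb^\dagger+b\dot b^\dagger=0$, then $\dot b=bX$ with $X$ skew-symmetric.

Indeed, in both cases the columns lie pointwise in the range of $b$, so the claim applies.

If the inequality fails, there is a sequence $b_l$ whose distance to the orbit $\{bO\}$ exceeds $l\,|\Gamma(b_l)-\Gamma(b)|$. The sequence is bounded, since $\|b_l\|^2\le C|\Gamma(b_l)|$. Rotate each $b_l$ so that $b$ is its nearest point on the orbit. By the first property, $b_l\to b$.

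A limit point of $(b_l-b)/\|b_l-b\|$ is a unit vector orthogonal to the orbit at $b$. By the second property it is also tangent to the orbit, which is a contradiction. ∎

**Proof of the theorem.** Discard the null set of Lemma D.1, and the algebraic null set on which $\operatorname{Var}(F)$ is singular. Put
$$N=S^2T,\qquad\tau=\sigma^2/n,\qquad\tau_0=S^{-2}(T\log S)^{-1/2},\qquad R=AS^{-2}+B\tau\log(1/\tau).$$
The condition $T/\log S\to\infty$ gives
$$N^{-1}=o(\tau_0),\qquad\tau_0\log(1/\tau_0)=o(S^{-2}).\tag{8}$$
For large $T$, the three blocks of data are independent.

*First block.* By finite-range dependence, the sample second-moment matrix has Frobenius error and trace error $O_{\mathrm P}(n/\sqrt N)$. Its expectation is $\Lambda_n\operatorname{Var}(F)\Lambda_n^\top+\sigma^2I$. The leading $r$ eigenvectors of this expectation span the range of $\Lambda_n$, with an eigenvalue gap of order $n$. The Davis–Kahan and Weyl inequalities give
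$$n^{-1}|(I-\hat U\hat U^\top)\Lambda_n|^2=O_{\mathrm P}(1/N),\qquad\hat\sigma^2\to_{\mathrm P}\sigma^2.\tag{9}$$
In particular, $H=n^{-1/2}\hat U^\top\Lambda_n$ satisfies $H^\top H\to_{\mathrm P}I_r$.

*Second block.* Given the first block, $\hat F$ on the later blocks equals $HF$ plus independent white noise of covariance $\tau I_r$. Its sample autocovariances are within $O_{\mathrm P}(\epsilon)$ of $\Gamma(Hb)$, where $\epsilon=N^{-1/2}+n^{-1}$. Since $Hb\in\mathcal P$, the same is true of $\Gamma(\hat b)$.

Lemma D.1, applied to $H^{-1}\hat b$, gives an orthogonal $O$ with $\|\hat bO-Hb\|=O_{\mathrm P}(\epsilon)$. Replacing $\hat b$ by $\hat bO$ does not change $\hat a$, so we take $O=I$.

*The filter.* Let $\hat Q(a)$ be the criterion in step 3, and put $Q(a)=\|Hh^+-aHb\|^2+\hat\tau\|a\|^2$. By (8), $\epsilon^2=o_{\mathrm P}(\hat\tau)$ and $\hat\tau=o_{\mathrm P}(R)$. All norms on $\mathcal P$ are equivalent, so, uniformly in $a$,
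$$\big|Q(a)^{1/2}-\hat Q(a)^{1/2}\big|\le O_{\mathrm P}(\epsilon)(1+\|a\|)\le o_{\mathrm P}(1)\big(R^{1/2}+\min\{Q(a),\hat Q(a)\}^{1/2}\big).\tag{10}$$

Apply Lemma B.5 to the rows of $h^+$, with $M=\min\{S,(\tau+\tau_0)^{-1/2}\}$. The resulting filter $a^\circ$ uses $O(\log S)$ lags, so $Ha^\circ H^{-1}$ is admissible in step 3. By (7) and (8), for any fixed $\eta>0$ we can choose $a^\circ$ so that
$$Q(Ha^\circ H^{-1})\le(1+\eta+o_{\mathrm P}(1))R .$$
Using (10) twice and the minimality of $\hat a$, we obtain $Q(\hat a)\le(1+o_{\mathrm P}(1))R$.

*The risk.* Split the forecast error into its components in the range of $\hat U$ and orthogonal to it. By (9), the conditional risk equals
$$\|Hh^+-\hat aHb\|^2+\tau\|\hat a\|^2+O_{\mathrm P}(1/N)\le(1+o_{\mathrm P}(1))R .$$
Given $\mathcal T$, the forecast is a fixed linear function of the last block. That block and the target are jointly independent of $\mathcal T$. Theorem 4.1 therefore gives the matching lower bound. ∎
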